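\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\LG}{\mathcal{L}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\ltg}{local-to-global consistency property}
\newcommand{\tp}{transportation property}

\begin{document}

\title{\bf Local-to-Global Consistency over Positive Commutative Monoids: A Complete Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\K$ be a positive commutative monoid. A schema has the \ltg\ for $\K$-relations if pairwise consistent $\K$-relations over it are always the marginals of a single $\K$-relation. Atserias and Kolaitis proved that only acyclic schemas can have this property, and that all acyclic schemas have it exactly when $\K$ has the \tp. In this paper, we determine the schemas that have the property for all the remaining positive commutative monoids. We show that if $\K$ lacks the \tp, then there are two possibly infinite numbers $s$ and $r$ such that a schema has the property if and only if, once its non-maximal hyperedges are discarded, it is hierarchical, it has at most $s$ hyperedges, and every attribute lies either in all hyperedges or in at most $r$ of them. We then show that if such a monoid is cancellative or finitely generated, then $r=1$, so that only sunflowers remain. Finally, we prove that the classification cannot be shortened: every pair with $r\geq 1$ and $s\geq r+1$ comes from a countable monoid, and every such pair with $r=1$ comes from a finite one.
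\end{abstract}

\section{Introduction}

Relations are \emph{globally consistent} if they are projections of one relation, and \emph{pairwise consistent} if every two of them are. A schema on which the two notions agree is said to have the \emph{\ltg}. Beeri, Fagin, Maier, and Yannakakis~\cite{BFMY} proved that, for ordinary relations, these schemas are the acyclic ones. The answer is the same for probability distributions, by earlier work of Vorob'ev~\cite{Vor}, and for bags~\cite{AKbags}.

Atserias and Kolaitis~\cite{AK} placed these results in the setting of $\K$-relations, whose tuples carry values from a positive commutative monoid $\K$. Write $\LG(\K)$ for the class of schemas that have the \ltg\ for $\K$-relations. They proved that $\LG(\K)$ contains only acyclic schemas. Their main theorem says that it contains all of them if and only if $\K$ has the \emph{\tp}, which means that any two vectors over $\K$ with equal sums are the row sums and the column sums of a matrix over $\K$. The theorem also says that this happens if and only if $\LG(\K)$ contains the path $AB,BC,CD$. Later work added equivalent conditions in terms of monotone join expressions and $\gamma$-acyclicity; see~\cite{AKgamma}.

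Many monoids lack the \tp, among them the natural numbers with addition truncated at $2$ and the positive semidefinite matrices of order at least $2$. For these, acyclicity is recovered in~\cite{AK} by replacing pairwise consistency with a stronger notion. As regards pairwise consistency itself, the results above exclude the path, but they do not say which acyclic schemas remain. Our aim is to answer this question for every positive commutative monoid.

Only the maximal hyperedges of a schema matter, so suppose that the others have been discarded. A schema is \emph{hierarchical} if, for any two attributes, the sets of hyperedges that contain them are nested or disjoint. This notion comes from the work of Dalvi and Suciu on probabilistic databases~\cite{DS}. Our first result is that if $\K$ lacks the \tp, then $\LG(\K)$ is determined by two possibly infinite numbers $s$ and $r$. It consists of the hierarchical schemas with at most $s$ hyperedges in which every attribute lies in all hyperedges or in at most $r$ of them. A hierarchical schema has the shape of a rooted tree, so one might have expected a separate condition on $\K$ for each tree. In fact, only the number of leaves of the tree and of its top-level subtrees is relevant.

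Our second result concerns monoids that are cancellative or finitely generated. We prove that for them the \tp\ already follows from the \ltg\ of the schema $AB,AC,D$. Hence, for such a monoid, $\LG(\K)$ is either the class of acyclic schemas or the class of \emph{sunflowers} with at most $s$ hyperedges. This covers all the examples of monoids without the \tp\ given in~\cite{AK}.

Our third result is that, for general monoids, the only constraints are the evident ones: every pair with $r\geq1$ and $s\geq r+1$ occurs. We thus obtain the exact list of the classes $\LG(\K)$. In particular, there is a monoid without the \tp\ for which all hierarchical schemas have the \ltg. It follows that the schemas that can replace the path in the theorem of Atserias and Kolaitis are precisely the acyclic schemas that are not hierarchical.

The \tp\ is known in algebra as the \emph{refinement property}; see~\cite{AG} for background. We take two things from that literature. One is Brookfield's cancellation theorem~\cite{Bro}, which we use for finitely generated monoids. The other is the technique of freely adjoining solutions to transportation problems, as used by Wehrung~\cite{Weh}; we prove the version that we need. The method of lifting relations along a homomorphism is from~\cite{AK}.

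\section{Preliminaries}\label{sec:prelims}

\paragraph{Monoids}
All monoids are commutative and written additively. A monoid $\K=(K,+,0)$ is \emph{positive} if $x+y=0$ implies $x=y=0$; positive monoids are assumed to have at least two elements. It is \emph{cancellative} if $x+y=x+z$ implies $y=z$. We write $x\sqsubseteq y$ if $x+z=y$ for some $z$. We write $\N$ for the non-negative integers under addition, $\PP(G)$ for the subsets of $G$ under union, and $[n]$ for $\{1,\ldots,n\}$.

\paragraph{$\K$-relations and Consistency}
We put no bound on the number of values of an attribute; for definiteness, every attribute has domain $\{0,1,2,\ldots\}$. Let $\K$ be a positive commutative monoid and $X$ a finite set of attributes. A \emph{$\K$-relation over $X$} is a map $R$ from $X$-tuples to $K$ whose \emph{support} $\{t:R(t)\neq0\}$ is finite. Its \emph{total} is the sum of its values. The \emph{image} of $R$ under a map $f$ on tuples is the $\K$-relation $u\mapsto\sum_{f(t)=u}R(t)$. For $Y\subseteq X$, the \emph{marginal} $R[Y]$ is the image of $R$ under projection on $Y$. By positivity, the support of $R[Y]$ is the projection of the support of $R$.

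A \emph{schema} is a sequence $X_1,\ldots,X_m$ of finite sets of attributes. A collection of $\K$-relations $R_1(X_1),\ldots,R_m(X_m)$ is \emph{globally consistent} if some $\K$-relation $W$ over $\bigcup_iX_i$, called a \emph{witness}, satisfies $W[X_i]=R_i$ for all $i$. For $m=2$ we just say \emph{consistent}. The collection is \emph{pairwise consistent} if every two of its members are consistent. The schema has the \emph{\ltg} for $\K$-relations if all pairwise consistent collections over it are globally consistent.

For $Z\subseteq X$ and a $Z$-tuple $z$, the \emph{slice} $R^z$ is the $\K$-relation over $X\setminus Z$ given by $R^z(t)=R(zt)$. Witnesses can be sliced and reassembled. Thus, if $Z$ is contained in every $X_i$, then $R_1,\ldots,R_m$ are globally consistent if and only if $R_1^z,\ldots,R_m^z$ are globally consistent for every $z$.

\paragraph{Hypergraphs}
A \emph{hypergraph} $H$ is a finite non-empty set of finite non-empty sets of attributes, called \emph{hyperedges}; we also view it as a schema. We write $\LG(\K)$ for the class of hypergraphs with the \ltg\ for $\K$-relations.

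The \emph{reduction} $\red(H)$ consists of the maximal hyperedges of $H$, and $H$ is \emph{reduced} if $H=\red(H)$. For a non-empty set $U$ of attributes of $H$, the \emph{restriction} of $H$ to $U$ is the reduction of $\{X\cap U:X\in H\}\setminus\{\emptyset\}$. Two distinct attributes are \emph{adjacent} if some hyperedge contains both. By~\cite{BFMY}, $H$ is \emph{acyclic} if and only if the adjacency graph is chordal and each of its cliques is contained in a hyperedge. We write $P_3$ for the path with hyperedges $\{A,B\},\{B,C\},\{C,D\}$.

\paragraph{The Transportation Property}
A \emph{vector} is a non-empty finite sequence $b$ of elements of $K$. We write $|b|$ for its \emph{total}, the sum of its entries, and $b\sqcup c$ for concatenation. Two vectors are \emph{compatible}, written $b\sim c$, if some matrix over $K$ has row sums $b$ and column sums $c$. Compatibility is reflexive and symmetric. It is preserved when the entries of one vector are permuted, or when several of them are replaced by their sum; in particular, $b\sim(|b|)$. Block-diagonal matrices show that $b\sim c$ and $b'\sim c'$ imply $b\sqcup b'\sim c\sqcup c'$.

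The monoid has the \emph{\tp} if $|b|=|c|$ implies $b\sim c$. The monoids $\N$ and $\PP(G)$ have this property, and it passes to products coordinate by coordinate. The next theorem collects Theorem~2, Corollary~1, and Theorem~3 of~\cite{AK}.

\begin{theorem}[\cite{AK}]\label{thm:AK}
Let $\K$ be a positive commutative monoid. Every member of $\LG(\K)$ is acyclic, and $\LG(\K)$ is closed under restrictions. Moreover, the following conditions are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $\K$ has the \tp.
\item[(2)] Any two $\K$-relations $R(X)$ and $S(Y)$ with $R[X\cap Y]=S[X\cap Y]$ are consistent.
\item[(3)] $\LG(\K)$ is the class of all acyclic hypergraphs.
\item[(4)] $P_3\in\LG(\K)$.
\end{enumerate}
\end{theorem}

If $R(X)$ and $S(Y)$ are consistent and $X\subseteq Y$, then $R=S[X]$. Together with closure under restrictions, this shows that $H\in\LG(\K)$ if and only if $\red(H)\in\LG(\K)$. We also need a local form of a standard fact about refinement.

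\begin{lemma}\label{lem:two}
Let $a\in K$. If $b\sim c$ holds for all vectors of length two with $|b|=|c|\sqsubseteq a$, then it holds for all vectors with $|b|=|c|\sqsubseteq a$.
\end{lemma}

\begin{proof}
We use induction on $m+n$, where $m$ and $n$ are the lengths of $b$ and $c$. The cases $m=1$, $n=1$, and $m=n=2$ are clear, so by symmetry let $m\geq3$. By induction, some matrix has row sums $(b_1,\ldots,b_{m-2},b_{m-1}+b_m)$ and column sums $c$. Its last row has total $b_{m-1}+b_m\sqsubseteq a$. By induction again, that row splits into two rows with sums $b_{m-1}$ and $b_m$.
\end{proof}

\section{Consistency without the Transportation Property}\label{sec:class}

\subsection{Hierarchical Hypergraphs and Two Parameters}

For an attribute $A$ of a hypergraph $H$, let $H_A$ be the set of hyperedges that contain $A$.

\begin{definition}
A reduced hypergraph $H$ is \emph{hierarchical} if any two sets $H_A$ and $H_B$ are nested or disjoint. Its \emph{core} is the intersection of its hyperedges, and its \emph{size} is the number of its hyperedges. Its \emph{width} is the largest cardinality of $H_A$ for $A$ outside the core, or $1$ if there is no such $A$. A \emph{sunflower} is a hierarchical hypergraph of width $1$. For a hypergraph that is not reduced, all these terms refer to its reduction.
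\end{definition}

Suppose that $H$ is reduced, hierarchical, and of size at least two. Every hyperedge then has an attribute outside the core. Hence the maximal sets $H_A$, with $A$ outside the core, partition $H$. We call them the \emph{branches} of $H$. Each branch is a reduced hierarchical hypergraph with fewer hyperedges than $H$, and hyperedges from different branches intersect exactly in the core.

Two families of acyclic hypergraphs will serve as tests:
\begin{align*}
I_m&=\{\{B_1\},\ldots,\{B_m\}\},\\
F_k&=\{\{A,B_1\},\ldots,\{A,B_k\},\{D\}\}.
\end{align*}
Both are hierarchical. The first has size $m$ and width $1$, and the second has size $k+1$ and width $k$.

\begin{definition}
For a positive commutative monoid $\K$, let
\[
s(\K)=\sup\{m:I_m\in\LG(\K)\},\qquad r(\K)=\sup\{k:F_k\in\LG(\K)\}.
\]
A pair $(s,r)$ of elements of $\{1,2,\ldots,\infty\}$ is \emph{admissible} if $s\geq r+1$, where $\infty+1=\infty$. For such a pair, $\HH(s,r)$ is the class of hierarchical hypergraphs of size at most $s$ and width at most $r$.
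\end{definition}

The test hypergraphs show that different admissible pairs give different classes. Up to renaming, $I_m$ is a restriction of $I_{m+1}$, and $F_k$ is a restriction of $F_{k+1}$. Therefore $I_m\in\LG(\K)$ exactly when $m\leq s(\K)$, and $F_k\in\LG(\K)$ exactly when $k\leq r(\K)$. Since $F_1$ has only two hyperedges and $I_{k+1}$ is a restriction of $F_k$, the pair $(s(\K),r(\K))$ is admissible. Our main theorem says that this pair determines $\LG(\K)$ whenever Theorem~\ref{thm:AK} does not.

\begin{theorem}\label{thm:main}
Let $\K$ be a positive commutative monoid without the \tp. For every hypergraph $H$, the following conditions are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $H$ has the \ltg\ for $\K$-relations.
\item[(2)] $H$ is hierarchical, of size at most $s(\K)$, and of width at most $r(\K)$.
\end{enumerate}
In symbols, $\LG(\K)=\HH(s(\K),r(\K))$.
\end{theorem}

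\subsection{The Conditions are Necessary}

Part (a) of the next lemma is a hypergraph form of the familiar description of trivially perfect graphs by forbidden induced subgraphs~\cite{Gol}.

\begin{lemma}\label{lem:restr}
Let $H$ be a reduced hypergraph. Up to renaming of attributes:
\begin{enumerate}\itemsep=0pt
\item[(a)] If $H$ is acyclic and not hierarchical, then $P_3$ is a restriction of $H$.
\item[(b)] If $H$ is hierarchical of size $m$ and width $k$, then $I_m$ is a restriction of $H$, and so is $F_k$ if $k\geq2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Choose $B$ and $C$ such that $H_B$ and $H_C$ intersect and are not nested. Then $B$ and $C$ are adjacent. Take $X\in H_B\setminus H_C$. Some $A\in X$ is not adjacent to $C$, since otherwise the clique $X\cup\{C\}$ would lie in a hyperedge that properly contains $X$. Thus $A\notin\{B,C\}$, and $A$ is adjacent to $B$. Symmetrically, some $D\notin\{B,C\}$ is adjacent to $C$ and not to $B$. Then $A\neq D$, and $A$ is not adjacent to $D$ by chordality. The restriction to $\{A,B,C,D\}$ is $P_3$.

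(b) Fix $X\in H$. The sets $H_B$ with $B\in X$ all contain $X$, so they form a chain. A member of the least of them includes $X$, and hence equals $X$. So $X$ has a \emph{private} attribute, one that lies in no other hyperedge. Restricting to one private attribute from each hyperedge gives $I_m$. If $k\geq2$, take a branch $H_A$ with $k$ members. Restricting to $A$, one private attribute from each member of $H_A$, and one private attribute of a hyperedge outside $H_A$ gives $F_k$.
\end{proof}

\subsection{The Conditions are Sufficient}

In the next two lemmas, $\K$ is any positive commutative monoid. We first note that the attributes of the test hypergraphs may be replaced by sets of attributes.

\begin{lemma}\label{lem:flat}
Let $X_1,\ldots,X_m$ be finite sets of attributes that contain a set $C$ and satisfy $X_i\cap X_j=C$ for $i\neq j$.
\begin{enumerate}\itemsep=0pt
\item[(a)] If $m\leq r(\K)$ and $X_0\cap X_i=Z\subseteq C$ for all $i\in[m]$, then the schema $X_0,\ldots,X_m$ has the \ltg\ for $\K$-relations.
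\item[(b)] If $m\leq s(\K)$, then the schema $X_1,\ldots,X_m$ has this property.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we may assume $Z=\emptyset$ by taking slices. The sets $C$, $X_1\setminus C,\ldots,X_m\setminus C$, and $X_0$ are then pairwise disjoint. Encode the tuples over them injectively as values of $A$, $B_1,\ldots,B_m$, and $D$, respectively. A pairwise consistent collection becomes a pairwise consistent collection over $F_m$, which has a witness. By positivity, the tuples in the support of this witness consist of codes, so the witness can be decoded. For (b), take slices over $C$ and use $I_m$ in the same way.
\end{proof}

To handle deeper hierarchies, we first let each relation use its own copies of the attributes outside the core. The resulting witness may give different values to different copies of an attribute, and we do not try to correct this. Instead, we treat the witness as one more relation and attach the branches to it one at a time.

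\begin{lemma}\label{lem:deep}
Let $X_1,\ldots,X_m$ be the hyperedges of a reduced hierarchical hypergraph $H$.
\begin{enumerate}\itemsep=0pt
\item[(a)] If $m\leq r(\K)$ and $X_0\cap X_i$ is the same set $Z$ for all $i\in[m]$, then the schema $X_0,\ldots,X_m$ has the \ltg\ for $\K$-relations.
\item[(b)] If $m\leq s(\K)$ and $H$ has width at most $r(\K)$, then $H\in\LG(\K)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) by induction on $m$. The case $m=1$ is trivial. Let $m\geq2$, let $C\supseteq Z$ be the core of $H$, and let $H^1,\ldots,H^p$ be its branches. Let $R_0,\ldots,R_m$ be pairwise consistent.

For each $i\in[m]$, obtain $\hat X_i$ and $\hat R_i$ from $X_i$ and $R_i$ by replacing every attribute of $X_i\setminus C$ with a fresh copy that is used only for this $i$. The collection $R_0,\hat R_1,\ldots,\hat R_m$ is pairwise consistent. Indeed, given a witness for two of the original relations, take its image under the map that gives each copy the value of its original and keeps the values of the attributes that were not replaced. By Lemma~\ref{lem:flat}(a), the new collection has a witness $W_0$ over $U_0=X_0\cup\hat X_1\cup\cdots\cup\hat X_m$.

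For $q\in[p]$, let $U_q$ be the union of $U_{q-1}$ and the hyperedges of $H^q$. We construct in turn $\K$-relations $W_q$ over $U_q$ such that
\begin{equation}\label{eq:attach}
W_q[U_{q-1}]=W_{q-1}\qquad\text{and}\qquad W_q[X_i]=R_i\ \text{ for all }X_i\in H^q.
\end{equation}
Suppose that $W_{q-1}$ has been constructed, and let $X_i\in H^q$. We have $U_{q-1}\cap X_i=C$ and $W_{q-1}[\hat X_i]=W_0[\hat X_i]=\hat R_i$. Extend each $U_{q-1}$-tuple to $U_{q-1}\cup X_i$ by giving every attribute of $X_i\setminus C$ the value of its copy in $\hat X_i$. The image of $W_{q-1}$ under this map witnesses the consistency of $W_{q-1}$ and $R_i$.

Hence $W_{q-1}$ and the relations $R_i$ with $X_i\in H^q$ are pairwise consistent. The branch $H^q$ has fewer than $m$ hyperedges. So the induction hypothesis applies to it, with $U_{q-1}$ and $C$ in the roles of $X_0$ and $Z$, and it yields $W_q$. By~\eqref{eq:attach}, we have $W_p[X_i]=R_i$ for $i=0,\ldots,m$. The marginal of $W_p$ on $X_0\cup\cdots\cup X_m$ is the required witness.

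For (b), the case $m=1$ is again trivial. For $m\geq2$, repeat the construction without $X_0$ and $R_0$. Now $W_0$ exists by Lemma~\ref{lem:flat}(b). Each $W_q$ exists by part (a), because each branch has at most $r(\K)$ hyperedges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $H$ is reduced.

(1) $\Longrightarrow$ (2). By Theorem~\ref{thm:AK}, $H$ is acyclic, all its restrictions are in $\LG(\K)$, and $P_3\notin\LG(\K)$. Lemma~\ref{lem:restr}(a) shows that $H$ is hierarchical. Lemma~\ref{lem:restr}(b), together with $r(\K)\geq1$, gives the two bounds.

(2) $\Longrightarrow$ (1). This is Lemma~\ref{lem:deep}(b).
\end{proof}

\section{Cancellative and Finitely Generated Monoids}\label{sec:collapse}

For two broad classes of monoids, the second parameter disappears.

\begin{theorem}\label{thm:collapse}
Let $\K$ be a positive commutative monoid that is cancellative or finitely generated. The following conditions are equivalent:
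\begin{enumerate}\itemsep=0pt
\item[(1)] $\K$ has the \tp.
\item[(2)] $\LG(\K)$ contains a hypergraph that is not a sunflower.
\item[(3)] $F_2\in\LG(\K)$.
\end{enumerate}
If they fail, then $\LG(\K)$ is the class of sunflowers of size at most $s(\K)$.
\end{theorem}

The substance of the theorem is the implication (3) $\Longrightarrow$ (1). We start with two algebraic consequences of (3).

\begin{lemma}\label{lem:F2}
Let $\K$ be a positive commutative monoid with $F_2\in\LG(\K)$, and let $b,c,d$ be vectors.
\begin{enumerate}\itemsep=0pt
\item[(a)] If $d\sim b\sqcup(|c|)$ and $d\sim(|b|)\sqcup c$, then $d\sim b\sqcup c$.
\item[(b)] If $|b|=|c|$, then $c\sqcup c\sim c\sqcup b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Define $R_1(A,B_1)$, $R_2(A,B_2)$, and $R_0(D)$ by
\[
R_1(0,i)=b_i,\quad R_1(1,0)=|c|,\qquad R_2(0,0)=|b|,\quad R_2(1,j)=c_j,\qquad R_0(l)=d_l,
\]
with value $0$ elsewhere. The relation $T(A,B_1,B_2)$ with $T(0,i,0)=b_i$, $T(1,0,j)=c_j$, and value $0$ elsewhere is a witness for $R_1$ and $R_2$. It is the only one, since positivity excludes all other tuples from the support of a witness. The two hypotheses say that $R_0$ is consistent with $R_1$ and with $R_2$. Hence the three relations have a witness. Its marginal on $\{A,B_1,B_2\}$ is $T$, so its values form a matrix showing that $d\sim b\sqcup c$.

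(b) The vector $d=c\sqcup b$ is compatible with $c\sqcup(|c|)$, and hence with $(|c|)\sqcup c$. By (a), it is compatible with $c\sqcup c$.
\end{proof}

\subsection{Cancellative Monoids}

\begin{proposition}\label{prop:canc}
If $\K$ is a cancellative positive commutative monoid and $F_2\in\LG(\K)$, then $\K$ has the \tp.
\end{proposition}

\begin{proof}
Let $|b|=|c|$. By Lemma~\ref{lem:F2}(b), there is a matrix with row sums $c\sqcup c$ and column sums $c\sqcup b$. Cut it into an upper and a lower half, each with row sums $c$. In half $i\in\{1,2\}$, let $b^i$ be the vector of sums of the columns that belong to $b$, and let $x_i$ be the sum of all the other entries. Then $b$ is the entrywise sum of $b^1$ and $b^2$, and
\[
c\sim b^1\sqcup(x_1),\qquad c\sim(x_2)\sqcup b^2.
\]
Since $|b^1|+x_1=|c|=|b^1|+|b^2|$, cancellation gives $x_1=|b^2|$. Likewise $x_2=|b^1|$. By Lemma~\ref{lem:F2}(a) we get $c\sim b^1\sqcup b^2$, and merging entries gives $c\sim b$.
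\end{proof}

\subsection{Finitely Generated Monoids}

A commutative monoid is a \emph{refinement monoid} if any two vectors of length two with equal totals are compatible. It is \emph{separative} if $2x=x+y=2y$ implies $x=y$. Brookfield proved that every finitely generated refinement monoid is separative~\cite[Theorem~4.5 and Corollary~6.8]{Bro}; see also~\cite[Theorem~2.3]{AG}. We apply this to a monoid built from the elements below a minimal counterexample.

\begin{proposition}\label{prop:fg}
If $\K$ is a finitely generated positive commutative monoid and $F_2\in\LG(\K)$, then $\K$ has the \tp.
\end{proposition}

\begin{proof}
Call an element \emph{bad} if it is the common total of two incompatible vectors of length two. By Lemma~\ref{lem:two}, it suffices to show that no element is bad. Suppose otherwise.

Write $x\sqsubset y$ if $x\sqsubseteq y$ and $y\not\sqsubseteq x$. Since $\K$ is a homomorphic image of some $\N^k$, Dickson's lemma shows that every infinite sequence in $K$ has terms $x_i\sqsubseteq x_j$ with $i<j$. Thus $\sqsubset$ has no infinite descending chain, and we may choose a $\sqsubset$-minimal bad element $a$. Call $x$ \emph{small} if $x\sqsubset a$, and call a vector small if all its entries are. Positivity gives $a\neq0$ and shows that $0$ is small. Every element below a small one is small. By Lemma~\ref{lem:two} and the choice of $a$,
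\begin{equation}\label{eq:small}
\text{any two vectors with the same small total are compatible.}
\end{equation}

We claim that $\sim$ is transitive on small vectors. Suppose that matrices $S$ and $T$ show $b\sim e$ and $e\sim c$, where $e$ is small. Column $l$ of $S$ and row $l$ of $T$ both have total $e_l$. By~\eqref{eq:small}, they are the row sums and the column sums of a matrix $Q_l$. Then $\sum_lQ_l$ shows $b\sim c$.

Hence the small vectors modulo $\sim$ form a commutative monoid $\mathbb{V}$ under concatenation. It is a refinement monoid: a matrix showing $b^1\sqcup b^2\sim c^1\sqcup c^2$ has small entries, and its four blocks, read as vectors, form the required $2\times2$ matrix over $\mathbb{V}$. It is also finitely generated. Indeed, if a small element $x$ is a sum $g_1+\cdots+g_t$ of generators of $\K$, then each $g_i$ is small and $(x)\sim(g_1,\ldots,g_t)$. By Brookfield's theorem, $\mathbb{V}$ is separative. If $b$ and $c$ are small vectors with $|b|=|c|$, then Lemma~\ref{lem:F2}(b) gives $b\sqcup b\sim b\sqcup c\sim c\sqcup c$. Therefore
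\begin{equation}\label{eq:smallvec}
\text{any two small vectors with the same total are compatible.}
\end{equation}

Now take incompatible vectors $b=(b_1,b_2)$ and $c=(c_1,c_2)$ with total $a$. If all four entries were sums of small elements, then~\eqref{eq:smallvec} and merging of entries would give $b\sim c$. By symmetry, assume that $b_1$ is not a sum of small elements. In particular, $a\sqsubseteq b_1$. A matrix showing $c\sqcup c\sim c\sqcup b$ expresses $b_1$ as a sum of elements each of which is below $c_1$ or $c_2$. So $c_1$ and $c_2$ are not both small; say $a\sqsubseteq c_1$. Since also $c_1\sqsubseteq a\sqsubseteq b_1$, we can write $c_1=a+w$ and $b_1=c_1+t$. Then
\[
(b_1+w)+c_2=t+a+w=b_1,\qquad (b_1+w)+b_2=a+w=c_1.
\]
Hence the matrix
\[
\begin{pmatrix}b_1+w&c_2\\ b_2&0\end{pmatrix}
\]
has row sums $b$ and column sums $c$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
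Since $F_2$ is acyclic and is not a sunflower, (1) implies (3), and (3) implies (2). Propositions~\ref{prop:canc} and~\ref{prop:fg} show that (3) implies (1). So if (1) fails, then $r(\K)=1$, and Theorem~\ref{thm:main} gives $\LG(\K)=\HH(s(\K),1)$. This proves the last assertion and shows that (2) implies (1).
\end{proof}

\begin{example}
Four kinds of monoids without the \tp\ are exhibited in~\cite[Section~5.6]{AK}. The monoid $\N_2$ of natural numbers truncated at $2$ and the truncated powersets are finite. The monoid $\{0\}\cup[1,\infty)$ and the monoids of positive semidefinite matrices are cancellative. For each of these examples, every member of $\LG(\K)$ is a sunflower.
\end{example}

\section{Monoids with Prescribed Parameters}\label{sec:real}

We now show that every class allowed by Theorem~\ref{thm:main} occurs.

\begin{theorem}\label{thm:real}
Let $\mathcal{C}$ be a class of hypergraphs.
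\begin{enumerate}\itemsep=0pt
\item[(a)] We have $\mathcal{C}=\LG(\K)$ for some positive commutative monoid $\K$ if and only if $\mathcal{C}$ is the class of acyclic hypergraphs or $\mathcal{C}=\HH(s,r)$ for an admissible pair $(s,r)$. In this case, $\K$ can be taken countable.
\item[(b)] We have $\mathcal{C}=\LG(\K)$ for some finitely generated positive commutative monoid $\K$ if and only if $\mathcal{C}$ is the class of acyclic hypergraphs or $\mathcal{C}=\HH(s,1)$ with $2\leq s\leq\infty$. In this case, $\K$ can be taken finite.
\end{enumerate}
\end{theorem}

All our examples are quotients of monoids with the \tp. We first explain how to test consistency in such a quotient.

\subsection{Totals of Lifts}

By a \emph{good cover} we mean a surjective homomorphism $h:\K^*\to\K$ of positive commutative monoids such that $\K^*$ has the \tp\ and $h^{-1}(0)=\{0\}$. If $\K^*$ is positive and has the \tp, then its quotient by a congruence in which $0$ is alone in its class is positive, and the quotient map is a good cover.

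Fix a good cover. A \emph{lift} of a $\K$-relation $R$ is a $\K^*$-relation $R^*$ with $h\circ R^*=R$. Let $\Omega(R)$ be the set of totals of the lifts of $R$, that is, the sumset $\sum_th^{-1}(R(t))$. If $R$ has total $a$, then $\Omega(R)$ is a non-empty subset of $h^{-1}(a)$.

\begin{lemma}\label{lem:lift}
Let $h:\K^*\to\K$ be a good cover.
\begin{enumerate}\itemsep=0pt
\item[(a)] A collection $R_1,\ldots,R_m$ over $I_m$ is globally consistent if and only if $\bigcap_i\Omega(R_i)\neq\emptyset$.
\item[(b)] A collection $R_1(A,B_1),\ldots,R_k(A,B_k),R_0(D)$ over $F_k$ is globally consistent if and only if there are elements $\omega_\alpha\in\bigcap_{i\in[k]}\Omega(R_i^\alpha)$, one for each value $\alpha$ of $A$, such that $\sum_\alpha\omega_\alpha\in\Omega(R_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum in (b) is finite, because almost all slices are zero and have only the zero lift. Suppose that $W$ is a witness, and let $W^*$ be a lift of $W$. The marginals of $W^*$ are lifts of the $R_i$. So the total of $W^*$ is as required in (a), and the elements $\omega_\alpha=W^*[A](\alpha)$ are as required in (b).

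Conversely, each condition provides lifts of the $R_i$, any two of which have the same marginal on their common attributes. By Theorem~\ref{thm:AK} applied to $\K^*$, these lifts have a witness $W^*$. Then $h\circ W^*$ is a witness for the $R_i$.
\end{proof}

\subsection{Finite Monoids}

\begin{proposition}\label{prop:finite}
For every $s$ with $2\leq s\leq\infty$, there is a finite positive commutative monoid $\K$ with $\LG(\K)=\HH(s,1)$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:collapse}, we need a finite monoid without the \tp\ and with $s(\K)=s$.

For $s=\infty$, take $\N_2$ with the good cover $\N\to\N_2$ given by truncation. The vectors $(1,1)$ and $(1,1,1)$ have equal totals and are incompatible. Every set $\Omega(R)$ is an interval of integers, and finitely many pairwise intersecting intervals have a common point. By Lemma~\ref{lem:lift}(a), $s(\N_2)=\infty$.

For finite $s$, let $n=s+1\geq3$. Let $T=\{t_1,\ldots,t_n\}$ be a set of $n$ new elements, let $G=[n]\cup T$, and let $N_i=[n]\setminus\{i\}$. Call $X\subseteq G$ \emph{closed} if, for every $i$,
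\[
t_i\in X\ \text{ and }\ X\cap N_i\neq\emptyset\quad\text{imply}\quad N_i\subseteq X.
\]
Let $h(Z)$ be the least closed set containing $Z$; we say that $Z$ \emph{generates} $h(Z)$. Let $\K$ be the monoid of closed sets with $X+Y=h(X\cup Y)$. Then $h:\PP(G)\to\K$ is a good cover. If $U(R)$ denotes the union of the values of $R$, then
\begin{equation}\label{eq:omega}
\Omega(R)=\{Z\subseteq U(R): h(Z\cap X)=X\text{ for every value $X$ of $R$}\}.
\end{equation}
Indeed, the total of any lift satisfies these conditions, and a set $Z$ that satisfies them is the total of the lift $t\mapsto Z\cap R(t)$.

Let $R_i(B_i)$ have two tuples in its support, with values $\{t_i\}\cup N_i$ and $T$. Then $\Omega(R_i)=\{T\cup Z:\emptyset\neq Z\subseteq N_i\}$. These $n$ families intersect pairwise and have no common member. Hence $I_n\notin\LG(\K)$, and so $\K$ lacks the \tp.

It remains to show that any pairwise consistent $R_1,\ldots,R_{n-1}$ over $I_{n-1}$ are globally consistent. If some $\Omega(R_j)$ is a singleton, then its member lies in all the others, and we are done. Otherwise, every $R_j$ has a value that is generated by a proper subset. Such a value contains $\{t_i\}\cup N_i$ for some $i$. So each $U(R_j)$ misses at most one element of $[n]$. Put $Z=\bigcap_jU(R_j)$. By~\eqref{eq:omega}, it suffices to show $h(Z\cap X)=X$ for every value $X$ of every $R_l$.

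Call an element of $X$ \emph{essential} if it lies in every set that generates $X$. By pairwise consistency and~\eqref{eq:omega}, each $X\cap U(R_j)$ generates $X$. So $Z$ contains all essential elements of $X$, and these include all of $X\cap T$. If no proper subset generates $X$, then $X\subseteq Z$, as required.

Otherwise, $X\supseteq\{t_i\}\cup N_i$ for some $i$. The set $U(R_l)$ contains $N_i$, and the other $n-2$ sets $U(R_j)$ together miss at most $n-2$ of its $n-1$ elements. So $Z$ meets $N_i$, and therefore $X\setminus\{i\}\subseteq h(Z\cap X)\subseteq X$. If the second inclusion were strict, then $X\setminus\{i\}$ would be a closed proper subset of $X$. Then $i$ would be essential, so $i\in Z\cap X$, a contradiction.
\end{proof}

\subsection{Elements that Addition Cannot Tell Apart}

By Theorem~\ref{thm:collapse}, a monoid with $r(\K)\geq2$ and without the \tp\ can be neither cancellative nor finitely generated. We build such monoids from the following one.

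\begin{lemma}\label{lem:M}
For every $n\geq2$, there is a countable positive commutative monoid $\M$ with the \tp\ and with non-zero elements $u_1,v_1,\ldots,u_n,v_n$ such that the elements $p_i=u_i+v_i$ are distinct and, for all $i,j\in[n]$ and all $x\neq0$,
\[
\mathrm{(M1)}\quad p_i+x\neq p_j,\qquad\qquad\mathrm{(M2)}\quad p_i+x=p_j+x.
\]
\end{lemma}

\begin{proof}
A \emph{marked monoid} is a countable positive commutative monoid with designated non-zero elements $u_i,v_i$ whose sums $p_i$ are distinct and satisfy (M1). The free commutative monoid on the $u_i,v_i$ is marked. The direct limit of a sequence of marked monoids, under homomorphisms that preserve the designated elements, is marked, because an equation that holds in the limit holds at some stage. We describe two operations on a marked monoid $\mathbb{L}$.

\smallskip
\emph{Adjoining a matrix} (cf.~\cite{Weh}). Suppose that $b_1+b_2=c_1+c_2$ in $\mathbb{L}$. If one of the four elements is $0$, then $(b_1,b_2)\sim(c_1,c_2)$ already, so assume that none is. Let $\rho_i$ and $\gamma_j$ in $\N^{2\times2}$ be the indicator matrices of row $i$ and column $j$. Let $\mathbb{L}'$ be the quotient of $\mathbb{L}\times\N^{2\times2}$ by the equivalence relation generated by the moves
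\[
(x+b_i,V)\leftrightarrow(x,V+\rho_i),\qquad (x+c_j,V)\leftrightarrow(x,V+\gamma_j).
\]
This relation is a congruence, since the moves are invariant under translation. No move applies to $(0,0)$, so $\mathbb{L}'$ is positive. The classes of the four matrix units show that $(b_1,b_2)\sim(c_1,c_2)$ in $\mathbb{L}'$.

The integer $\delta(V)=V_{11}+V_{22}-V_{12}-V_{21}$ is invariant under the moves, so it defines a homomorphism $\delta:\mathbb{L}'\to\mathbb{Z}$. A diagonal cell and an off-diagonal cell always form a row or a column. Hence, if $\delta(V)=0$, then $V=\sum_i\lambda_i\rho_i+\sum_j\mu_j\gamma_j$ for some $\lambda_i,\mu_j\in\N$. Two such representations differ by a multiple of the relation $\rho_1+\rho_2=\gamma_1+\gamma_2$. Since $b_1+b_2=c_1+c_2$, the element $\varphi(V)=\sum_i\lambda_ib_i+\sum_j\mu_jc_j$ of $\mathbb{L}$ is well defined.

When $\delta(V)=0$, the pair $(x,V)$ is equivalent to $(x+\varphi(V),0)$, and $x+\varphi(V)$ is invariant under the moves. It follows that $x\mapsto(x,0)$ embeds $\mathbb{L}$ in $\mathbb{L}'$, with image $\delta^{-1}(0)$. If $p_i+y=p_j$ in $\mathbb{L}'$, then $\delta(y)=0$, so $y$ lies in $\mathbb{L}$, and so $y=0$. Thus $\mathbb{L}'$ is marked.

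\smallskip
\emph{Identifying translates.} Consider the equivalence relation on $\mathbb{L}$ generated by the pairs $(p_i+x,p_j+x)$ with $x\neq0$. By positivity, this set of pairs is invariant under translation, so the relation is a congruence. By positivity and (M1), none of $0,p_1,\ldots,p_n$ occurs in such a pair, so each of them is alone in its class. Hence the quotient is marked, and it satisfies (M2).

\smallskip
Start with the free marked monoid and alternate two steps. In the first step, enumerate the countably many equations $b_1+b_2=c_1+c_2$ of the current monoid, adjoin a matrix for each in turn, and take the union. In the second step, identify translates. The direct limit $\M$ is marked. Every equation $b_1+b_2=c_1+c_2$ of $\M$ holds at some stage and receives a matrix afterwards, so $\M$ has the \tp\ by Lemma~\ref{lem:two}. Every non-zero element of $\M$ is represented by a non-zero element at all late stages, so (M2) holds.
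\end{proof}

We write $\Pi=\{p_1,\ldots,p_n\}$. By positivity and (M1), none of $0,u_i,v_i$ belongs to $\Pi$.

Our quotients will make few identifications, in the following sense. Given a good cover $h:\K^*\to\K$, call an element of $K$ \emph{ambiguous} if it has more than one preimage. Call the cover \emph{thin} if $x+y+z$ is unambiguous whenever $x$ and $y$ are ambiguous and $z\in K$. An \emph{$a$-set} is a set $\Omega(R)$ where $R$ has total $a$. If the cover is thin and $a$ is ambiguous, then at most one tuple of such an $R$ has an ambiguous value. Therefore, for a thin cover,
\begin{equation}\label{eq:aset}
\text{every $a$-set is a singleton or equals $h^{-1}(e)+d$ with $e$ ambiguous and $d\in K^*$.}
\end{equation}

\begin{lemma}\label{lem:thin}
Let $h:\K^*\to\K$ be a thin good cover, and suppose that $I_k\in\LG(\K)$. Then $F_k\in\LG(\K)$, provided that the following holds.
\begin{itemize}
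\item[$(*)$] Let $e\in K$ and $d\in K^*$ be such that $e$ and $a=e+h(d)$ are ambiguous. If $\Omega_1,\ldots,\Omega_k$ are $e$-sets that are not singletons, and $\Omega_0$ is an $a$-set that meets every $\Omega_i+d$, then some $\omega\in\Omega_1\cap\cdots\cap\Omega_k$ satisfies $\omega+d\in\Omega_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $R_1,\ldots,R_k,R_0$ be pairwise consistent over $F_k$, with common total $a$. By Lemma~\ref{lem:lift}(b) for $F_1$, the set $\Omega_0=\Omega(R_0)$ meets every $\Omega(R_i)$. For each $\alpha$, the slices $R_1^\alpha,\ldots,R_k^\alpha$ are pairwise consistent, with a common total $e_\alpha$. Since $I_k\in\LG(\K)$, we can choose $\omega_\alpha\in\bigcap_i\Omega(R_i^\alpha)$. We must arrange that $\sum_\alpha\omega_\alpha\in\Omega_0$.

This is automatic if $a$ is unambiguous. It is also automatic if all $e_\alpha$ are unambiguous, because then $\Omega(R_1)=\{\sum_\alpha\omega_\alpha\}$. In the remaining case, thinness shows that $e_\beta$ is ambiguous for exactly one $\beta$. Put $d=\sum_{\alpha\neq\beta}\omega_\alpha$ and $\Omega_i=\Omega(R_i^\beta)$, so that $\Omega(R_i)=\Omega_i+d$. If some $\Omega_i$ is a singleton, then it is $\{\omega_\beta\}$, and $\omega_\beta+d\in\Omega_0$. Otherwise, replace $\omega_\beta$ by the element given by $(*)$.
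\end{proof}

\subsection{Prescribing the Size}

\begin{proposition}\label{prop:size}
There is a countable positive commutative monoid $\K$ with $\LG(\K)=\HH(\infty,\infty)$. For every finite $s\geq2$, there is one with $\LG(\K)=\HH(s,s-1)$.
\end{proposition}

\begin{proof}
Let $\M$ be given by Lemma~\ref{lem:M} for a number $n$ chosen below, and let $\K^*=\M\times\PP([n])$. Let $J$ be a monotone map from subsets of $[n]$ to subsets of $[n]$. Identify $(p_i,z)$ with $(p_j,z)$ whenever $i,j\in J(z)$, and make no other identifications. This is a congruence. Indeed, adding $(x,z')$ makes two identified elements equal if $x\neq0$, by (M2), and keeps them identified if $x=0$, by monotonicity. The quotient map $h:\K^*\to\K$ is a good cover, and it is thin by (M1).

Call $j$ the \emph{index} of $(p_j,z)$. The preimages of an ambiguous element differ only in their indices. If $e$ and $e+h(d)$ are both ambiguous, then the first coordinate of $d$ is $0$ by (M1), so translation by $d$ preserves indices. By~\eqref{eq:aset}, the set of indices of an $a$-set that is not a singleton is one of the sets $J(z)$.

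For the first assertion, take $n=2$ and $J(z)=[2]$ for all $z$. Every $a$-set is a singleton or all of $h^{-1}(a)$. So pairwise intersecting $a$-sets have a common element, and $(*)$ holds for every $k$. By Lemmas~\ref{lem:lift} and~\ref{lem:thin}, $s(\K)=r(\K)=\infty$. For $i=1,2$, let $R_i(B_i)$ have two tuples in its support, with values $h(u_i,\emptyset)$ and $h(v_i,\emptyset)$. These two relations have equal totals. They are inconsistent, because $\Omega(R_i)=\{(p_i,\emptyset)\}$. So $\K$ lacks the \tp, and Theorem~\ref{thm:main} applies.

For the second assertion, take $n=s+1\geq3$ and
\[
J(\emptyset)=\emptyset,\qquad J(\{i\})=[n]\setminus\{i\},\qquad J(z)=[n]\ \text{ if $z$ has at least two elements}.
\]
An $a$-set that is not a singleton misses at most one index. Hence any $n-1$ pairwise intersecting $a$-sets have a common element, and $I_{n-1}\in\LG(\K)$. Next we check $(*)$ for $k=n-2$. If $\Omega_0$ is a singleton, then its index occurs in every $\Omega_i$. Otherwise, the $n-1$ sets $\Omega_0,\ldots,\Omega_{n-2}$ each miss at most one index, so again they share one. Thus $F_{n-2}\in\LG(\K)$.

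Finally, for $i\in[n]$, let $R_i(B_i)$ have two tuples in its support. One has value $h(0,[n])$, and the other has value $h(p_j,\{i\})$, where $j\neq i$. Then $\Omega(R_i)=\{(p_j,[n]):j\neq i\}$. These sets intersect pairwise and have no common element. So $I_n\notin\LG(\K)$, and $\K$ lacks the \tp. Therefore $s(\K)=n-1$ and, by admissibility, $r(\K)=n-2$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Prescribing the Width}

Here we use two copies of $\M$. The relations that share the attribute $A$ will have to agree on an element of $\Pi$ in the second copy. This element is lost when the slices are added together, so relations that share no attribute need not agree on it.

\begin{proposition}\label{prop:width}
For every finite $r\geq1$, there is a countable positive commutative monoid $\K$ with $\LG(\K)=\HH(\infty,r)$.
\end{proposition}

\begin{proof}
Let $n=r+1$, let $\M$ be given by Lemma~\ref{lem:M}, and let $\K^*=\M\times\M\times\PP([n])$. Put $O=\{p_1+x:x\neq0\}$. This set is disjoint from $\Pi$, is closed under adding elements of $\M$, and contains $p_i+x$ for all $i$ and all $x\neq0$. For non-empty $z\subseteq[n]$, define
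\[
J(\{l\})=[n]^2\setminus\{(1,l)\},\qquad J(z)=[n]^2\ \text{ if $z$ has at least two elements}.
\]
Consider the equivalence relation on $\K^*$ whose non-singleton classes are the following:
\begin{center}
\begin{tabular}{lll}
type I: & $\{(p_i,p_j,z):(i,j)\in J(z)\}$, & for $\emptyset\neq z\subseteq[n]$;\\
type II: & $\Pi\times\{o\}\times\{z\}$, & for $o\in O$ and $z\subseteq[n]$;\\
type III: & $\{o\}\times\Pi\times\{z\}$, & for $o\in O$ and $z\subseteq[n]$.
\end{tabular}
\end{center}
The map $J$ is monotone, and both projections of $J(z)$ equal $[n]$ because $n\geq2$. Together with (M2), this shows that translation by $d=(x,y,z')$ maps the classes as follows:
\begin{center}
\begin{tabular}{l|cccc}
 & $x=y=0$ & $x=0,\ y\neq0$ & $x\neq0,\ y=0$ & $x,y\neq0$\\ \hline
type I & into type I & onto type II & onto type III & to a point\\
type II & onto type II & onto type II & to a point & to a point\\
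type III & onto type III & to a point & onto type III & to a point
\end{tabular}
\end{center}
So the relation is a congruence, and the quotient map $h:\K^*\to\K$ is a good cover. It is thin, since a sum with two summands from non-singleton classes has its first two coordinates in $O$.

By~\eqref{eq:aset} and the table, an $a$-set that is not a singleton has the following form. If $a$ is of type II or III, then it is all of $h^{-1}(a)$. If $a$ is of type I with third coordinate $z$, then it is $\Pi\times\Pi\times\{z\}$ with at most one point removed, and that point has first coordinate $p_1$.

\smallskip
\emph{Every $I_m$ is in $\LG(\K)$.} Consider pairwise intersecting $a$-sets. If one is a singleton, then they have a common element. Otherwise, they all equal $h^{-1}(a)$ or they all contain $(p_2,p_1,z)$. Lemma~\ref{lem:lift}(a) applies.

\smallskip
\emph{The hypergraph $F_{n-1}$ is in $\LG(\K)$.} We check $(*)$ for $k=n-1$. Choose $\omega\in\Omega_1$ with $\omega+d\in\Omega_0$. If $e$ is of type II or III, then $\Omega_1=\cdots=\Omega_k$, and $\omega$ is as required. So let $e$ be of type I, and write $\omega=(p_i,p_j,z)$ and $d=(x,y,z')$.
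\begin{itemize}\itemsep=0pt
\item If $x\neq0$, replace $\omega$ by $(p_2,p_j,z)$. This point lies in all of $\Omega_1,\ldots,\Omega_k$, and $\omega+d$ is unchanged.
\item If $x=0$ and $y\neq0$, choose $l\in[n]$ such that $(p_i,p_l,z)$ lies in all of $\Omega_1,\ldots,\Omega_k$. This is possible because $k<n$. Replacing $\omega$ by this point leaves $\omega+d$ unchanged.
\item If $x=y=0$, then $a$ is of type I and translation by $d$ is injective on $h^{-1}(e)$. If $\Omega_0$ is a singleton, then $\omega$ therefore lies in all of $\Omega_1,\ldots,\Omega_k$. Otherwise, $(p_2,p_1,z)$ is as required.
\end{itemize}
Lemma~\ref{lem:thin} applies.

\smallskip
\emph{The hypergraph $F_n$ is not in $\LG(\K)$.} Fix $y\neq0$ in $\M$, and let $o=p_1+y$. Define $R_l(A,B_l)$ for $l\in[n]$, and $R_0(D)$, by
\begin{gather*}
R_l(0,0)=h(p_2,p_1,\{l\}),\qquad R_l(0,1)=h(0,0,[n]),\qquad R_l(1,0)=h(0,y,\emptyset),\\
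R_0(0)=h(u_1,o,[n]),\qquad R_0(1)=h(v_1,0,\emptyset),
\end{gather*}
with value $0$ elsewhere. Only the values $R_l(0,0)$ are ambiguous. Hence
\begin{gather*}
\Omega(R_l^0)=\{(p_i,p_j,[n]):(i,j)\neq(1,l)\},\qquad\Omega(R_l^1)=\{(0,y,\emptyset)\},\\
\Omega(R_0)=\{(p_1,o,[n])\}.
\end{gather*}
We apply Lemma~\ref{lem:lift}. Any two of $R_1,\ldots,R_n$ are consistent, because their slices share the totals $(p_2,p_1,[n])$ and $(0,y,\emptyset)$. Each $R_l$ is consistent with $R_0$, by the choice $\omega_0=(p_1,p_j,[n])$ with $j\neq l$. Global consistency would require a point $(p_i,p_j,[n])$ in all the sets $\Omega(R_l^0)$ such that $(p_i,o,[n])\in\Omega(R_0)$. This forces $i=1$, and then the point is missing from $\Omega(R_j^0)$.

\smallskip
Thus $\K$ lacks the \tp, $s(\K)=\infty$, and $r(\K)=n-1=r$. Theorem~\ref{thm:main} completes the proof.
\end{proof}

\subsection{Completing the Classification}

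\begin{proof}[Proof of Theorem~\ref{thm:real}]
The ``only if'' directions follow from Theorems~\ref{thm:AK}, \ref{thm:main}, and~\ref{thm:collapse}. The Boolean monoid $\PP([1])$ gives the class of acyclic hypergraphs. Proposition~\ref{prop:finite} gives the rest of~(b).

For (a), Propositions~\ref{prop:size} and~\ref{prop:width} cover the admissible pairs with $s=\infty$. For the other pairs, we use the identity
\[
\LG(\K_1\times\K_2)=\LG(\K_1)\cap\LG(\K_2).
\]
It holds because relations over a product are consistent exactly when they are so in each coordinate, and a collection over one factor can be padded with zeros in the other. If $(s,r)$ is admissible and $s$ is finite, then $\HH(s,r)=\HH(s,s-1)\cap\HH(\infty,r)$. So the product of the monoids given by the two propositions is as required.
\end{proof}

We can now say which hypergraphs may take the place of $P_3$ in Theorem~\ref{thm:AK}.

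\begin{corollary}\label{cor:test}
For every hypergraph $H$, the following conditions are equivalent:
\begin{enumerate}\itemsep=0pt
\item[(1)] $H$ is acyclic and not hierarchical.
\item[(2)] For every positive commutative monoid $\K$, we have $H\in\LG(\K)$ if and only if $\K$ has the \tp.
\end{enumerate}
The equivalence remains true if ``not hierarchical'' is replaced by ``not a sunflower'' and $\K$ ranges over the finitely generated positive commutative monoids.
\end{corollary}

\begin{proof}
(1) $\Longrightarrow$ (2). This follows from Theorems~\ref{thm:AK} and~\ref{thm:main}, and for the variant from Theorems~\ref{thm:AK} and~\ref{thm:collapse}.

(2) $\Longrightarrow$ (1). The Boolean monoid shows that $H$ is acyclic. A monoid with $\LG(\K)=\HH(\infty,\infty)$ shows that $H$ is not hierarchical. For the variant, the monoid $\N_2$, for which $\LG(\N_2)=\HH(\infty,1)$, shows that $H$ is not a sunflower.
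\end{proof}

\section{Concluding Remarks}

We have listed the classes of schemas on which pairwise and global consistency agree for some positive commutative monoid: they are the class of acyclic hypergraphs and the classes $\HH(s,r)$ with $(s,r)$ admissible. One consequence is that, for each fixed $\K$, membership in $\LG(\K)$ can be tested in polynomial time, even if the addition of $\K$ is not computable. Three questions remain open to us.

First, cancellative monoids without the \tp\ have $r(\K)=1$, but our examples with prescribed $s(\K)$ are not cancellative. Which values does $s(\K)$ take on cancellative monoids?

Second, the monoid of Lemma~\ref{lem:M} is not separative, since $2p_1=p_1+p_2=2p_2$. Does Theorem~\ref{thm:collapse} extend to all separative positive commutative monoids?

Third, for a finite monoid, the \tp\ can be checked by Lemma~\ref{lem:two}, and when it fails the single number $s(\K)$ determines $\LG(\K)$. How hard is it to compute this number from the addition table?

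\begin{thebibliography}{BFMY83}

\bibitem[AG15]{AG}
P.~Ara and K.~R. Goodearl.
\newblock Tame and wild refinement monoids.
\newblock {\em Semigroup Forum}, 91:1--27, 2015. Numbering as in arXiv:1405.7582.

\bibitem[AK21]{AKbags}
A.~Atserias and P.~G. Kolaitis.
\newblock Structure and complexity of bag consistency.
\newblock In {\em Proceedings of PODS 2021}, pages 247--259. ACM, 2021.

\bibitem[AK23]{AK}
A.~Atserias and P.~G. Kolaitis.
\newblock Consistency of relations over monoids.
\newblock arXiv:2312.02023, 2023. Conference version in PODS 2024. Numbering as in the arXiv version.

\bibitem[AK25]{AKgamma}
A.~Atserias and P.~G. Kolaitis.
\newblock Gamma acyclicity, annotated relations, and consistency witness functions.
\newblock arXiv:2509.19621, 2025.

\bibitem[BFMY83]{BFMY}
C.~Beeri, R.~Fagin, D.~Maier, and M.~Yannakakis.
\newblock On the desirability of acyclic database schemes.
\newblock {\em J. ACM}, 30(3):479--513, 1983.

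\bibitem[Bro01]{Bro}
G.~Brookfield.
\newblock Cancellation in primely generated refinement monoids.
\newblock {\em Algebra Universalis}, 46:342--371, 2001.

\bibitem[DS07]{DS}
N.~Dalvi and D.~Suciu.
\newblock The dichotomy of conjunctive queries on probabilistic structures.
\newblock In {\em Proceedings of PODS 2007}, pages 293--302. ACM, 2007.

\bibitem[Gol78]{Gol}
M.~C. Golumbic.
\newblock Trivially perfect graphs.
\newblock {\em Discrete Mathematics}, 24:105--107, 1978.

\bibitem[Vor62]{Vor}
N.~N. Vorob'ev.
\newblock Consistent families of measures and their extensions.
\newblock {\em Theory of Probability \& Its Applications}, 7(2):147--163, 1962.

\bibitem[Weh98]{Weh}
F.~Wehrung.
\newblock Embedding simple commutative monoids into simple refinement monoids.
\newblock {\em Semigroup Forum}, 56:104--129, 1998.

\end{thebibliography}

\end{document}
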